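\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of a Redundancy Bound for Asymmetric Encoding-Decoding Schemes with i.i.d.~Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the bound $L\leq H(p)+O(1/N)$ stated by Yamamoto and Iwata for an asymmetric encoding-decoding scheme (AEDS) and an i.i.d.~source $p$ on a finite alphabet. Their code has $N$ states, sorted by stationary probability, of which $Np(s)$ belong to symbol $s$. We examine the stationary equation at one extremal state and obtain, under the same assumptions, the stronger bound $L\leq H(p)+(\lg e)N^{-2}\sum_s 1/p(s)$. The same argument shows that the optimal AEDS and tANS (tabled asymmetric numeral systems) have redundancy $O(1/N^2)$ for every fixed $p$. The theorem of Yamamoto and Iwata also asserts a pointwise bound on the stationary distribution, from which they deduce the bound on $L$. We show that this assertion is false for the uniform binary source. Our proof does not need it.
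\end{abstract}

\begin{IEEEkeywords}
AEDS, tANS, average code length, redundancy.
\end{IEEEkeywords}

\section{Introduction}
Duda's tANS (tabled asymmetric numeral systems) \cite{Duda} is a lossless code driven by a table with $N$ states. Yamamoto and Iwata \cite{YI} extended it to the asymmetric encoding-decoding scheme (AEDS). For both codes, a basic question is how quickly the average code length $L$ approaches the entropy $H(p)$ of an i.i.d.~source on a finite alphabet $\cS$ as $N$ grows.

Dub\'e and Yokoo \cite{DY} proposed building tables by sorting the states by stationary probability, and they studied the asymptotic optimality of the tANS in \cite{YD}. The convergence theorem of Yamamoto and Iwata \cite[Theorem~7]{YI} concerns a sorted code in which symbol $s$ owns $Np(s)$ states. It has two assertions: an upper bound on the stationary probability of each state, and the resulting bound $L\leq H(p)+O(1/N)$. Their argument compares the stationary distribution with a logarithmic one through several lemmas and three cases of asymptotic estimates.

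The simplest earlier proof of an $O(1/N)$ bound that we know is due to Kosolobov \cite[Section~4.1]{Kos}. He follows the logarithm of the encoded integer along the data sequence, and bounds the position of every table entry by analyzing the algorithm that fills the table. His bound holds for individual sequences. It treats two versions of Duda's precise initialization with $N$ a power of 2, but not the sorted code. Steiner, De Vita, and Bezati \cite{SDB} constructed tables with optimal bounds on such positions, and they point out that no guarantee of this type is known for the sorting algorithm. Duda \cite[Section~3.6]{Duda} predicted redundancy of order $1/N^2$ from experiments and a heuristic relative entropy calculation.

In this paper, we bound $L$ for the sorted code by looking at a single state $m$, chosen to maximize one function. Apart from stationarity, the proof uses only the fact that no set of $m-N$ states is more probable than the first $m-N$ states. It needs no estimate of the stationary probabilities, no analysis of a table-filling algorithm, and no summation along a data sequence. For fixed $p$, it gives $O(1/N^2)$ in place of $O(1/N)$. We know of no earlier proof of this order for the tANS.

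In Section~\ref{sec-code}, we describe the code. In Section~\ref{sec-main}, we give the bound for the sorted code. In Section~\ref{sec-opt}, we apply the same lemma to an explicit table, and thereby to the optimal AEDS and tANS for any fixed source. Finally, in Section~\ref{sec-counter}, we show that the pointwise assertion of \cite[Theorem~7]{YI} is false, so that only its assertion on $L$ can be proved.

The proofs are collected in the appendixes. Appendixes~\ref{app-key} and~\ref{app-main} contain the entire proof of the main bound.

We write $\lg$ for $\log_2$, and $H(p)=-\sum_s p(s)\lg p(s)$. For a distribution $Q$ and a set $\cA$, we write $Q(\cA)=\sum_{x\in\cA}Q(x)$.

\section{tANS and sorted sAEDS}\label{sec-code}
\subsection{tANS}
Let $2\leq|\cS|<\infty$ and $p(s)>0$ for all $s\in\cS$. A tANS is specified by the following data.
\begin{itemize}
\item Positive integers $N_s$, $s\in\cS$. Their sum $N$ need not be a power of 2.
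\item The state set $\cX=\{N,\cdots,2N-1\}$ and the sets $\cY_s=\{N_s,\cdots,2N_s-1\}$.
\item A \emph{table} $C$, which is a bijection from $\{(s,y)\mid s\in\cS,\ y\in\cY_s\}$ to $\cX$.
\end{itemize}
The encoder reads the data backward. To encode $s$ in state $x$, it computes
\begin{align}
k_s(x)=\left\lfloor\lg\frac{x}{N_s}\right\rfloor,\qquad
y_s(x)=\left\lfloor\frac{x}{2^{k_s(x)}}\right\rfloor\in\cY_s. \label{eq-enc}
\end{align}
The codeword consists of the last $k_s(x)$ binary digits of $x$, and the next state is $C[s,y_s(x)]$. The decoder recovers $(s,y)$ from that state and appends digits to $y$ until the number lies in $\cX$. This returns $x$, since deleting one or more final digits from $x$ gives a number below $N$. Thus each state determines a symbol, and the codewords leading to it are prefix-free. In the terminology of \cite{YI}, the code is a state-divided AEDS (sAEDS).

A distribution $Q$ on $\cX$ is stationary if
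\begin{align}
Q(C[s,y])=p(s)\,Q(\{x\mid y_s(x)=y\})\quad\text{for all $s\in\cS$, $y\in\cY_s$}, \label{eq-stat}
\end{align}
and the corresponding average code length is
\begin{align}
L=\sum_{s\in\cS}p(s)\sum_{x\in\cX}Q(x)k_s(x). \label{eq-L}
\end{align}
In \cite{YI}, the state chain is assumed to be ergodic, so that $Q$ is unique. We do not need this assumption. From any initial state, the time averages of the distributions of a finite Markov chain converge to a stationary $Q$, and hence the expected length per symbol converges to \eqref{eq-L} for that $Q$.

\subsection{Sorted sAEDS}
We call a table $C$, together with a stationary distribution $Q$, a \emph{sorted sAEDS} if
\begin{align}
Q(N)\geq Q(N+1)\geq\cdots\geq Q(2N-1). \label{eq-sorted}
\end{align}

The code of \cite[Section~V]{YI} is of this form. Its states $\alpha_1,\cdots,\alpha_N$ are listed in descending order of stationary probability, which is \eqref{eq-sorted} when we set $\alpha_i=N+i-1$. For a symbol $s$ and $\kappa_s=\lceil\lg(N/N_s)\rceil$, that code spends $\kappa_s-1$ bits on the states below $2^{\kappa_s}N_s$ and $\kappa_s$ bits on the others. This length is $k_s(x)$. The states with a common successor under $s$ form consecutive blocks, of size $2^{\kappa_s-1}$ below the threshold $2^{\kappa_s}N_s$ and of size $2^{\kappa_s}$ from the threshold upward. There are $N_s-1$ such blocks, and the states left at the two ends form one more group. Since both block sizes divide the threshold, each block is a level set of $y_s$, and the last group is the remaining level set.

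\section{Average code length of sorted sAEDS}\label{sec-main}
We begin with a lemma that holds for every table. Let $\cX_{<m}=\{x\in\cX\mid x<m\}$.

\begin{lemma}\label{lm-key}
For any table $C$ and any stationary distribution $Q$, there is a state $m\in\cX$ such that, for all integers $m_s$ with $N_s\leq m_s\leq 2N_s$,
\begin{align}
L\leq\sum_{s\in\cS}p(s)\lg\frac{m}{m_s}+Q(\cA)-Q(\cX_{<m}), \label{eq-key}
\end{align}
where $\cA=\{C[s,y]\mid s\in\cS,\ N_s\leq y<m_s\}$.
\end{lemma}
Lemma~\ref{lm-key} is proved in Appendix~\ref{app-key}.

If $\sum_s m_s=m$, then $\cA$ and $\cX_{<m}$ have the same size, and \eqref{eq-sorted} gives $Q(\cA)\leq Q(\cX_{<m})$. Taking $m_s$ next to $mp(s)$, we obtain the main theorem.

\begin{theorem}\label{th-main}
If $N_s/N=p(s)$ for all $s\in\cS$, every sorted sAEDS satisfies
\begin{align}
L\leq H(p)+\frac{\lg e}{N^2}\sum_{s\in\cS}\frac{1}{p(s)}
\leq H(p)+\frac{|\cS|\lg e}{N}. \label{eq-main}
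\end{align}
\end{theorem}
Theorem~\ref{th-main} is proved in Appendix~\ref{app-main}. The last expression in \eqref{eq-main} is the bound on $L$ in \cite[Theorem~7]{YI}, with an explicit constant that depends only on $|\cS|$.

For instance, take the four-state code of \cite[Fig.~3]{Duda}, where $p(a)=3/4$, $p(b)=1/4$, and $C$ maps $(a,3)$, $(b,1)$, $(a,4)$, $(a,5)$ to $4,5,6,7$. Its stationary distribution $(36,28,27,21)/112$ is sorted. The proof of Lemma~\ref{lm-key} selects $m=6$, and $(m_a,m_b)=(4,2)$ gives $L\leq\frac34\lg\frac64+\frac14\lg\frac62\approx0.835$. The actual values are $L=23/28\approx0.821$ and $H(p)\approx0.811$.

Condition \eqref{eq-sorted} is implicit, because $Q$ depends on the table. The next lemma is not used in the proof of Theorem~\ref{th-main}, but it shows that the condition can always be met.

\begin{lemma}\label{lm-exist}
For any $p$ and any positive integers $N_s$, a sorted sAEDS (not necessarily ergodic) exists.
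\end{lemma}
Lemma~\ref{lm-exist} is proved in Appendix~\ref{app-exist}.

\begin{remark}
The sum in \eqref{eq-key} is the quantity in Duda's heuristic \cite[Section~3.6]{Duda}, which charges $\lg(m/m_s)$ bits to $s$ at state $m$ and averages over $s$ with weights $p(s)$. That averaging is not justified directly, because the state reached after encoding determines $s$. Lemma~\ref{lm-key} shows that it gives a valid upper bound at one suitable state. Measuring a state by its logarithm is also an idea of \cite{Duda}, used in \cite{Kos}. Evaluating an equation at a maximum point is a standard device, familiar from average-cost dynamic programming.
\end{remark}

\section{Performance of the optimal AEDS and tANS}\label{sec-opt}
We now allow $N_s/N\neq p(s)$ and use an explicit table. Duda's \emph{precise initialization} \cite{Duda,Kos} assigns the states $N,\cdots,2N-1$ to the pairs $(s,y)$ in ascending order of $(y+1/2)/N_s$. Ties may be broken arbitrarily. This table need not satisfy \eqref{eq-sorted}, but we can choose $m_s$ in Lemma~\ref{lm-key} so that $\cA=\cX_{<m}$.

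\begin{theorem}\label{th-explicit}
Assume that $|N_s-Np(s)|\leq\delta$ for all $s\in\cS$. For the precise initialization and any of its stationary distributions,
\begin{align}
L\leq H(p)+\left(\frac12+2\delta\right)^2\frac{\lg e}{N}\sum_{s\in\cS}\frac{1}{N_s}. \label{eq-explicit}
\end{align}
\end{theorem}

\begin{corollary}\label{cor-opt}
For any $p$ and any integer $N\geq1/\min_s p(s)$, there is a tANS with $N$ states whose average code length satisfies, from every initial state,
\begin{align}
L\leq H(p)+\frac{25\lg e}{2N^2}\sum_{s\in\cS}\frac{1}{p(s)}. \label{eq-opt}
\end{align}
Hence, for fixed $p$, the optimal tANS, sAEDS, and AEDS with $N$ states satisfy $L\leq H(p)+O(1/N^2)$.
\end{corollary}
Theorem~\ref{th-explicit} and Corollary~\ref{cor-opt} are proved in Appendix~\ref{app-explicit}.

\begin{remark}
Kosolobov \cite{Kos} refuted a worst-case bound $O(|\cS|/N^2)$ using individual sequences over alphabets of size about $N/3$. This is consistent with our results, which concern the expected length and have the factor $\sum_s1/p(s)\geq|\cS|^2$.
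\end{remark}

\section{Stationary distribution of sorted sAEDS}\label{sec-counter}
The first assertion of \cite[Theorem~7]{YI} is that, when $N_s/N=p(s)$, there is a constant $\gamma>0$ such that
\begin{align}
Q(N+i-1)\leq\lg\frac{N+\max\{i-\gamma,1\}}{N+\max\{i-\gamma,1\}-1}\quad\text{for $1\leq i\leq N$}. \label{eq-pointwise}
\end{align}
The redundancy bound deduced from it in \cite{YI} is $(\gamma+1/2)(\lg e)/N$, so $\gamma$ has to be independent of $N$. Such a constant does not exist in general.

\begin{theorem}\label{th-counter}
Let $\cS=\{0,1\}$, $p(0)=p(1)=1/2$, $N=2^r$ with $r\geq1$, and $N_0=N_1=N/2$. Then an ergodic sorted sAEDS exists. For any fixed $\gamma$ and all sufficiently large $r$, every table with an ergodic state chain violates \eqref{eq-pointwise} at $i=N$.
\end{theorem}
Theorem~\ref{th-counter} is proved in Appendix~\ref{app-counter}.

\begin{remark}
The argument for \eqref{eq-pointwise} in \cite{YI} carries an error term $\Theta(1/N^2)$ through one state transition. The implied constant may grow in that transition, so the estimate does not pass to the stationary distribution. By Theorem~\ref{th-main}, the conclusion on $L$ is nevertheless correct.
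\end{remark}

\section{Concluding Remarks}
We proved the code length bound of \cite[Theorem~7]{YI}, for the same code and under the same assumption $N_s/N=p(s)$, by using the stationary equation at one extremal state. For a fixed i.i.d.~source, the argument improves $O(1/N)$ to $O(1/N^2)$, and it gives the same order for the optimal tANS and AEDS. We have not proved a matching lower bound. It would be interesting to know whether the larger class of AEDSs converges faster than the tANS.

\appendix

\subsection{Proof of Lemma~\ref{lm-key}}\label{app-key}
For a positive integer $j$, define
\begin{align}
\ell(j)=\sum_{x\in\cX}Q(x)\left\lfloor\lg\frac{x}{j}\right\rfloor.
\end{align}
The value $\ell(j)+\lg j$ does not change when $j$ is doubled. Hence its maximum over $1\leq j\leq2N$ is attained at some $m\in\cX$.

Let $N_s\leq m_s\leq2N_s$. For $x\in\cX$, the number $x/2^{k_s(x)}$ lies in $[N_s,2N_s)\subseteq[m_s/2,2m_s)$, and it is below the integer $m_s$ exactly when $y_s(x)<m_s$. Therefore
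\begin{align}
k_s(x)=\left\lfloor\lg\frac{x}{m_s}\right\rfloor+
\begin{cases}1&\text{if $y_s(x)<m_s$,}\\0&\text{otherwise.}\end{cases} \label{eq-floor}
\end{align}
Averaging \eqref{eq-floor} with weights $p(s)Q(x)$, we obtain
\begin{align}
L&=^{*1}\sum_{s\in\cS}p(s)\ell(m_s)+Q(\cA)\nonumber\\
&\leq^{*2}\sum_{s\in\cS}p(s)\lg\frac{m}{m_s}+\ell(m)+Q(\cA),
\end{align}
where $=^{*1}$ uses \eqref{eq-stat} and \eqref{eq-L}, and $\leq^{*2}$ uses the choice of $m$. Finally, $\ell(m)=-Q(\cX_{<m})$, because $1/2<x/m<2$ for all $x\in\cX$. This proves \eqref{eq-key}.

\subsection{Proof of Theorem~\ref{th-main}}\label{app-main}
Take $m$ from Lemma~\ref{lm-key}. The numbers $mp(s)$ have the integer sum $m$, so we can round each of them up or down to an integer $m_s$ with $\sum_s m_s=m$. Since $N_s\leq mp(s)\leq2N_s$, we have $N_s\leq m_s\leq2N_s$. The set $\cA$ has $m-N$ elements, and hence $Q(\cA)\leq Q(\cX_{<m})$ by \eqref{eq-sorted}. Then \eqref{eq-key} gives
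\begin{align}
L-H(p)&\leq\sum_{s\in\cS}p(s)\lg\frac{mp(s)}{m_s}
\leq^{*3}(\lg e)\left(\sum_{s\in\cS}\frac{mp(s)^2}{m_s}-1\right)\nonumber\\
&=^{*4}\frac{\lg e}{m}\sum_{s\in\cS}\frac{(mp(s)-m_s)^2}{m_s}
\leq\frac{\lg e}{N}\sum_{s\in\cS}\frac{1}{N_s}.
\end{align}
Here $\leq^{*3}$ is $\ln u\leq u-1$, and $=^{*4}$ follows by expanding the square. (Together they are the usual $\chi^2$ bound on relative entropy.) Since $N_s=Np(s)\geq1$, both inequalities in \eqref{eq-main} follow.

\subsection{Proof of Lemma~\ref{lm-exist}}\label{app-exist}
For any distribution $Q$ on $\cX$, the $N$ numbers on the right side of \eqref{eq-stat} sum to 1 and do not depend on the table. Listing them in descending order defines a distribution $T(Q)$ on $\cX$. The map $T$ is continuous, because sorting is continuous. By Brouwer's theorem, a continuous map from a simplex to itself has a fixed point, so $T(Q)=Q$ for some $Q$. Let $C[s,y]$ be the state at which the number indexed by $(s,y)$ is listed for this $Q$. Then \eqref{eq-stat} and \eqref{eq-sorted} both hold.

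\subsection{Proofs of Theorem~\ref{th-explicit} and Corollary~\ref{cor-opt}}\label{app-explicit}
Take $m$ from Lemma~\ref{lm-key}, and let $m_s=N_s+|\{y\in\cY_s\mid C[s,y]<m\}|$. Then $\sum_s m_s=m$, and $\cA=\cX_{<m}$ because $C[s,y]$ increases with $y$.

Let $\tau\in(1,2)$ be the sorting key of the pair assigned to state $m$. For each $s$,
\begin{align}
m_s-\frac12\leq\tau N_s\leq m_s+\frac12. \label{eq-tau}
\end{align}
The left inequality follows from $C[s,m_s-1]<m$ if $m_s>N_s$, and from $\tau>1$ if $m_s=N_s$. The right inequality follows from $C[s,m_s]\geq m$ if $m_s<2N_s$, and from $\tau<2$ if $m_s=2N_s$.

Put $c=\tau N$. By \eqref{eq-tau}, we have $|cp(s)-m_s|\leq1/2+2\delta$. From \eqref{eq-key} and $\ln u\leq u-1$,
\begin{align}
L-H(p)&\leq\sum_{s\in\cS}p(s)\lg\frac{cp(s)}{m_s}+\lg\frac{m}{c}\nonumber\\
&\leq(\lg e)\left(\sum_{s\in\cS}\frac{cp(s)^2}{m_s}-2+\frac{m}{c}\right)
=\frac{\lg e}{c}\sum_{s\in\cS}\frac{(cp(s)-m_s)^2}{m_s}.
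\end{align}
Since $c\geq N$ and $m_s\geq N_s$, this proves \eqref{eq-explicit}.

For Corollary~\ref{cor-opt}, round each $Np(s)$ up or down to an integer $N_s$ with $\sum_sN_s=N$. Since $Np(s)\geq1$, we have $N_s\geq\lfloor Np(s)\rfloor\geq Np(s)/2$. Now \eqref{eq-explicit} with $\delta=1$ gives \eqref{eq-opt} for every stationary distribution, and hence for every initial state. The last statement holds because every tANS is an sAEDS, and every sAEDS is an AEDS.

\subsection{Proof of Theorem~\ref{th-counter}}\label{app-counter}
Here $y_s(x)=\lfloor x/2\rfloor$, so each level set of $y_s$ has two elements. Thus the uniform distribution $Q(x)=1/N$ satisfies \eqref{eq-stat} for every table, and it satisfies \eqref{eq-sorted}. If the chain is ergodic, it is the only stationary distribution.

The table $C[s,y]=y+(1+s)N/2$ gives an ergodic chain. Indeed, it maps $u=x-N$ to $\lfloor u/2\rfloor+sN/2$, so after $r$ steps the binary digits of $u$ are the last $r$ symbols encoded, whatever the initial state.

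For $i=N\geq\gamma+1$ and uniform $Q$, inequality \eqref{eq-pointwise} would give
\begin{align}
1\leq N\lg\left(1+\frac{1}{2N-\gamma-1}\right).
\end{align}
As $N\to\infty$, the right side tends to $(\lg e)/2\approx0.721$. Hence \eqref{eq-pointwise} fails for all sufficiently large $r$.

\end{document}
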